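# The Order–Performance Trade-off of Retrofit Control in Large Reverberant Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrofit controller keeps a stable network stable whatever its environment is, and it can use an approximate environment model to improve performance. We determine how much performance a given number of controller states buys. We consider the $\mathcal H_2$ cost with an input penalty, output-rectifying retrofit controllers, and a stable subsystem with a scalar outgoing interconnection signal. The environment has size $n$ and carries one reverberating wave, as a uniform oscillator chain does. For controllers with $rn$ states, we find the exact limit of the optimal cost as $n\to\infty$. It is the value of a weighted $\mathcal H_2$ problem in which the states are allocated over frequency. For a damped oscillator attached to a lossless chain, the result is explicit. There, a static damper is optimal among all stabilizing linear controllers, but a linear retrofit controller needs asymptotically as many states as the chain to match it. With any smaller fraction, the ratio of the limiting costs diverges as the damping tends to zero.

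*Keywords:* Retrofit control, Approximate modeling, Reduced-order control, Hankel operators, Oscillator networks.

## 1 Introduction

In a network run by several operators, each operator should be able to add a controller without endangering the whole system. Retrofit control [2] provides this guarantee. A retrofit controller for one subsystem preserves stability for every *environment*, that is, every remainder of the network, with which the subsystem was stable before. Linear retrofit controllers are parameterized in [3,4].

Ishizaki, Kawaguchi, Sasahara, and Imura [1] showed that an approximate environment model can be built into such a controller with no risk to stability. They regard the model dimension as a new degree of freedom, and their experiments on an oscillator network improve as it grows. Their performance bounds, however, are stated in terms of the modeling error, which remains large even for their largest model. This raises a question: *what is the best performance that a retrofit controller with $m$ states can attain in an environment with many modes?*

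We answer this question for the $\mathcal H_2$ cost, in the limit of a large environment that is driven by a scalar signal and carries one reverberating wave. The optimal cost depends only on the ratio of controller order to environment size. The signal sent into the environment carries a price at each frequency, because it returns as an echo. Spending states on a fraction of the modes near that frequency lowers the price according to an explicit law. Our lower bound covers every choice of model and module controller in [1], and a construction matches it.

Optimal fixed-order control is nonconvex, and the optimal projection equations [5] give only necessary conditions. The closest quantitative results that we know concern open-loop approximation. Lower bounds for rational $\mathcal H_2$ approximation, including that of delays, are derived in [6,7], and model reduction of oscillator systems is studied in [8]. François, Orvieto, and Bach [9] prove that an $m$-state filter approximates an $n$-step delay with squared error at least $1-m/(n+1)$. They match this up to constants by reproducing the delay on a frequency band, an idea that we also use. Our bounds agree exactly, allow dispersion and frequency weights, and account for a control input that changes the signal whose echo must be predicted. The last effect turns the linear law into an exponential one.

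Replacing a modally dense structure by its echo-free, or dereverberated, response and accounting for the power sent into it is an idea from structural control; see MacMartin and Hall [10]. One endpoint of our result shows that a design of this kind is asymptotically optimal among output-rectifying retrofit controllers with $o(n)$ states.

Section 2 formulates the problem and gives a motivating example. Section 3 states and proves the main theorem. Section 4 solves the example, and Section 5 concludes.

**Notation.** Stable proper real rational matrices form $\mathcal{RH}_\infty$. Order, written $\deg$, means McMillan degree. Transfer matrices are evaluated at $s=j\omega$, and **all frequency integrals are taken with respect to $d\omega/2\pi$**. The Frobenius (Hilbert–Schmidt) norm is $|\cdot|$, and $\|f\|^2=\int|f|^2$. The projections onto $\mathcal H_2$ and its orthogonal complement are $\Pi_+$ and $\Pi_-$. The average over $\vartheta\in(-\pi,\pi]$ is $\operatorname{av}_\vartheta$.

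## 2 Review of Retrofit Control and Problem Statement

### 2.1 General Formulation

As in [1], a subsystem $G:(v,d,u)\mapsto(w,z,y)$ of order $n_G$ is connected to an environment $v=\overline Gw$. The signals $d,u,z,y$ are the disturbance, control input, evaluation output, and measurement. The environment is *admissible* if this interconnection is internally stable. Controllers are linear, time-invariant, and finite-dimensional, and they measure $(y,w,v)$.

**Assumption 2.1.** The subsystem $G$ is stable and $w$ is scalar. The transfer matrices to $(y,w)$, and $G_{zd}$, are strictly proper. The last block of $z$ is $\alpha u$ with $\alpha>0$.

By [1, Section 2.2], the *output-rectifying retrofit controllers* are
$$
u=\hat Q\left\{\begin{bmatrix}y\\ w\end{bmatrix}-G_{(y,w)v}v-G_{(y,w)u}u\right\},\qquad \hat Q\in\mathcal{RH}_\infty. \tag{1}
$$
If $u$ is scalar and $G_{wu}\ne0$, these are all linear retrofit controllers [3, Theorem 1]. In every environment they give $u=Ud$, where $U$ belongs to
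$$
\mathcal U:=\{\hat QG_{(y,w)d}:\hat Q\in\mathcal{RH}_\infty\}.
$$
For a sequence of admissible environments $\overline G_n$, the map from $d$ to $z$ is
$$
T_n(U)=G_{zd}+G_{zu}U+H_nW(U), \tag{2}
$$
where
$$
H_n:=G_{zv}(I-\overline G_nG_{wv})^{-1}\overline G_n,\qquad W(U):=G_{wd}+G_{wu}U.
$$

**Definition 2.1.** $J_n(m)$ is the infimum of $\|T_n(U)\|^2$ over all output-rectifying retrofit controllers of order at most $m$, where $m=\infty$ is allowed.

The designer may know $\overline G_n$ exactly, so $J_n(m)$ measures only the effect of order. A controller from [1] with an $n_{\rm apx}$-state model and an $n_K$-state module controller has order at most $n_G+n_{\rm apx}+n_K$.

**Proposition 2.1.** Let Assumption 2.1 hold.

1. A controller (1) of order $m$ gives $\deg U\le m+n_G$.
2. For $U\in\mathcal U$ and any column $\Lambda\in\mathcal{RH}_\infty$, the map $U+\Lambda W(U)$ is produced by a controller (1) of order at most $\deg\Lambda+c_U$, with $c_U$ independent of $\Lambda$.
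3. $J_n(\infty)$ is the optimal cost over all controllers that stabilize the network with environment $\overline G_n$, retrofit or not.

*Proof.* The map $U$ is a closed-loop map of $G$ and the controller when $\overline G=0$, which gives 1. For 2, replace $\hat Q$ in (1) by $\hat Q+\Lambda([0\ \ 1]+G_{wu}\hat Q)$.

For 3, the Youla parameterization shows that any stabilizing controller makes $u$ a stable filtering of the uncontrolled response of $(y,w,v)$. That response is a stable filtering of $G_{(y,w)d}d$. Thus $U\in\mathcal U$, and (2) still holds. $\square$

### 2.2 Reverberant Environments

We study environments whose response is an immediate part followed by a train of late echoes.

**Assumption 2.2.** We have $\sup_n\|H_n\|_\infty<\infty$. There are a finite set $\mathcal Z=-\mathcal Z$ containing $0$ and a nonempty union $\Omega=-\Omega$ of components of $\mathbb R\setminus\mathcal Z$ such that
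$$
H_n-H-\frac{g\mu_n}{1-\sigma\mu_n}\to0,\qquad \mu_n:=e^{-jn\psi(\omega)}, \tag{3}
$$
uniformly on compact subsets of $\mathbb R\setminus\mathcal Z$, with the fraction omitted outside $\Omega$. Here:

- $H$ is continuous on $\mathbb R\setminus\mathcal Z$, and $g$ and the scalar $\sigma$ are continuous on $\Omega$. All three are conjugate symmetric, and $|\sigma|<1$.
- $\psi$ is real, odd, and smooth on $\Omega$, with $\psi'>0$ and $\bar r:=\int_\Omega\psi'<\infty$.

The set $\Omega$ is the passband, $n\psi'$ is the round-trip delay, and $\sigma$ is the reflection coefficient. One resonance occurs per revolution of $\mu_n$, so $n\psi'$ is also the modal density.

For $\omega\in\Omega$ and $|\mu|=1$, there are $\omega_n\to\omega$ with $\mu_n(\omega_n)=\mu$. Hence $H+g\mu/(1-\sigma\mu)$ is uniformly bounded. Averaging its squared norm over $\mu$ shows that $H$ and $|g|^2/(1-|\sigma|^2)$ are bounded.

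### 2.3 Motivating Example

Take a damped oscillator as the subsystem,
$$
\ddot\theta_0+D\dot\theta_0+\theta_0=u+d+v,\qquad w=\theta_0,\quad y=\dot\theta_0,\quad z=(\dot\theta_0,\alpha u), \tag{4}
$$
with $D>0$. Its environment is a lossless chain with $2n$ states,
$$
\ddot\theta_i=\theta_{i-1}-2\theta_i+\theta_{i+1}\quad(1\le i\le n),\qquad \theta_{n+1}=0,\quad v=\theta_1-\theta_0. \tag{5}
$$
The network is stable by LaSalle's principle. Put
$$
D_1:=\sqrt{D^2+\alpha^{-2}},\qquad a:=D_1-D.
$$
After a unit impulse in $d$, the total energy satisfies $\mathcal E(0^+)=1/2$ and $\dot{\mathcal E}=-D\dot\theta_0^2+u\dot\theta_0$. Since $a^2+2Da=\alpha^{-2}$, completing the square gives
$$
\int_0^\infty|z|^2dt=\alpha^2a+\alpha^2\int_0^\infty(u+a\dot\theta_0)^2dt
$$
for every stabilizing controller. Hence the static damper $u=-a\dot\theta_0$ is optimal for every $n$, and $J_n(\infty)=\alpha^2a$.

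The damper changes the map from $v$ to $w$, so it is not a retrofit controller. A retrofit controller cannot react to an echo here and must predict it instead. Section 4 shows how many states this takes.

## 3 Theoretical Developments

### 3.1 Main Result: Characterization of the Order–Performance Curve

Define
$$
B:=G_{zu}+HG_{wu},\qquad C:=G_{wu},\qquad Z(U):=G_{zd}+G_{zu}U+HW(U).
$$
At each $\omega\in\Omega$, consider the following scalar-state problem, whose time index counts echoes:
$$
x_{q+1}=\sigma x_q+Cu_q,\qquad x_1=1,\qquad \text{cost }\sum_{q\ge1}|gx_q+Bu_q|^2.
$$
Its uncontrolled cost is $P_0:=|g|^2/(1-|\sigma|^2)$. Let $P_1$ be its optimal cost, and put $\Gamma:=P_0-P_1\ge0$.

Since $|\sigma|<1$ and $|gx+Bu|\ge\alpha|u|$, this is a regular linear quadratic problem. Thus $P_1$ is the stabilizing Riccati solution and is continuous in $\omega$. With
$$
M:=(B^*B+P_1C^*C)^{1/2},\qquad F:=-M^{-2}(B^*g+P_1C^*\sigma),
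$$
we have $|\sigma+CF|<1$ and
$$
|gx+Bu|^2+P_1|\sigma x+Cu|^2-P_1|x|^2=|M(u-Fx)|^2. \tag{6}
$$
Setting $u=0$ gives $|MF|^2=(1-|\sigma|^2)\Gamma$.

For $\varphi\in[0,1]$, define the price
$$
P_\varphi:=P_1+\Gamma\,\frac{k^{1-\varphi}-1}{k-1},\qquad k:=1+\Gamma|CM^{-1}|^2, \tag{7}
$$
where the fraction means $1-\varphi$ if $k=1$. The price is bounded and jointly continuous in $(\omega,\varphi)$, and it is convex and nonincreasing in $\varphi$. Set $P_\varphi=0$ outside $\Omega$. For measurable $\varphi:\Omega\to[0,1]$, put
$$
\mathcal J(U,\varphi):=\int\left(|Z(U)|^2+P_\varphi|W(U)|^2\right),\qquad \nu(\varphi):=\int_\Omega\varphi\psi'.
$$
The functional $\mathcal J$ extends continuously to the closure $\overline{\mathcal U}$ in $\mathcal H_2$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. If $m_n\to\infty$ and $m_n/n\to r\in[0,\infty]$, then
$$
\boxed{\ \lim_{n\to\infty}J_n(m_n)=J(r):=\inf\{\mathcal J(U,\varphi):U\in\mathcal U,\ \nu(\varphi)\le r\}.\ } \tag{8}
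$$

The two inequalities are proved in Sections 3.2 and 3.3.

The value $\varphi(\omega)$ is the fraction of modes near $\omega$ that the controller models. For fixed $\varphi$, (8) is a weighted $\mathcal H_2$ problem. For fixed $U$, it is solved by minimizing $P_\varphi|W|^2+\lambda\psi'\varphi$ pointwise. If $k>1$ almost everywhere, $W(U)\not\equiv0$, and $0<r<\bar r$, this gives the reverse water-filling rule
$$
\varphi=\left[\frac{\log(A/\lambda)}{\log k}\right]_0^1,\qquad A:=\frac{\Gamma|W(U)|^2\,k\log k}{(k-1)\psi'}.
$$
The brackets denote clipping to $[0,1]$, and $\lambda>0$ is chosen so that $\nu(\varphi)=r$.

> **NOTE.** One might expect the price $(1-\varphi)P_0+\varphi P_1$. The true price (7) is strictly smaller when $k>1$ and $0<\varphi<1$. The controller can interleave modeled and unmodeled frequencies, and then steer the outgoing signal toward those whose echoes it can predict.

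**Corollary 3.1.** Let Assumptions 2.1 and 2.2 hold.

1. If $m_n\to\infty$ and $m_n=o(n)$, the optimal cost tends to $J(0)=\inf_U\mathcal J(U,0)$.
2. The optimal cost over all stabilizing controllers tends to $J(\bar r)=\inf_U\mathcal J(U,1)$.
3. Suppose that $\Gamma>0$ almost everywhere on $\Omega$ and that $W(U_*)\not\equiv0$, where $U_*$ minimizes $\mathcal J(\cdot,1)$ over $\overline{\mathcal U}$. Then $J(r)>J(\bar r)$ for every $r<\bar r$.

*Proof.* Parts 1 and 2 follow from Theorem 3.1 and Proposition 2.1. For 3, suppose $J(r)=J(\bar r)$ and take a minimizing sequence $(U_i,\varphi_i)$ for $J(r)$. Strong convexity gives $U_i\to U_*$, and then $\int(P_{\varphi_i}-P_1)|W(U_*)|^2\to0$. A nonzero $\mathcal H_2$ function is nonzero almost everywhere. Hence a subsequence of $\varphi_i$ tends to $1$ almost everywhere, so $r\ge\bar r$. $\square$

### 3.2 Hankel-Operator Analysis: Proof of the Lower Bound

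We first treat constant coefficients and an echo that returns after $N$ steps.

**Lemma 3.1.** Freeze $B,C,g,\sigma$ at some $\omega\in\Omega$. Let $Z$ be a constant matrix, $W$ a constant row, and $\delta(\zeta)=\sum_{i\ge1}\delta_i\zeta^i$ a square-summable matrix series. Put
$$
t:=Z+B\delta+\frac{g\zeta^N}{1-\sigma\zeta^N}(W+C\delta),\qquad \mathsf H:=[\delta_{i+i'}]_{i\ge0,\ 1\le i'\le N}.
$$
If $\mathsf H'$ has rank $m$ and $\varphi=\min(1,m/N)$, then
$$
\|t\|_{\ell_2}\ge\left(|Z|^2+P_\varphi|W|^2\right)^{1/2}-c_\omega N^{-1/2}|\mathsf H-\mathsf H'|,
$$
where $c_\omega$ depends only on $\omega$.

*Proof.* Restrict multiplication by $t$ to inputs spanned by $\zeta^{-N},\dots,\zeta^{-1}$. This operator has squared Frobenius norm $N\|t\|_{\ell_2}^2$. Divide its output indices into consecutive groups of $N$, starting at $-N$, to obtain blocks $Y_0,Y_1,\dots$.

Define $\Delta_0,\Delta_1,\dots$ from $\delta$ in the same way. Then $\Delta_0$ is strictly block lower triangular, and the stack of $\Delta_1,\Delta_2,\dots$ is $\mathsf H$ up to column order. With constant matrices acting blockwise,
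$$
\begin{aligned}
Y_0&=I_N\otimes Z+B\Delta_0,& X_1&=I_N\otimes W+C\Delta_0,\\
Y_q&=gX_q+B\Delta_q,& X_{q+1}&=\sigma X_q+C\Delta_q\qquad(q\ge1).
\end{aligned}
$$
Sum (6) over $q\ge1$ and use the zero diagonal of $\Delta_0$. This gives
$$
N\|t\|_{\ell_2}^2=N|Z|^2+NP_1|W|^2+|M\Delta_0|^2+\sum_{q\ge1}|M(\Delta_q-FX_q)|^2. \tag{9}
$$

We have $X_q=\sigma^{q-1}X_1+\sum_{1\le p<q}\sigma^{q-1-p}C\Delta_p$ and $\sum_{q\ge1}|MF\sigma^{q-1}|^2=\Gamma$. The last sum in (9) therefore equals
$$
|\Phi\mathsf H-\sqrt\Gamma\,\Theta X_1|^2,
$$
where $\Theta$ is an isometry and $\Phi$ has operator norm at most some $c_\omega$ independent of $N$. Replacing $\mathsf H$ by $\mathsf H'$ changes the square root of (9) by at most $c_\omega|\mathsf H-\mathsf H'|$.

Let $s_1\ge\dots\ge s_N$ be the singular values of $X_1$. Since $\Phi\mathsf H'$ has rank at most $m$, the Eckart–Young theorem reduces the claim to
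$$
\Sigma:=|M\Delta_0|^2+\Gamma\sum_{i>m}s_i^2\ \ge\ N(P_\varphi-P_1)|W|^2. \tag{10}
$$
This is trivial if $m\ge N$, $\Gamma=0$, or $W=0$. If $C=0$, it follows from $s_i=|W|$.

In the remaining case $k>1$. Multiplying $X_1$ on the right by the isometry $I_N\otimes W^*/|W|$ gives a triangular matrix with diagonal entries $|W|$. Hence $\prod_i s_i\ge|W|^N$. Moreover,
$$
(k-1)|M\Delta_0|^2\ge\Gamma|C\Delta_0|^2=\Gamma\Big(\sum_i s_i^2-N|W|^2\Big).
$$
The inequality of arithmetic and geometric means now yields
$$
(k-1)\Sigma\ge\Gamma\Big(\sum_{i\le m}s_i^2+k\sum_{i>m}s_i^2-N|W|^2\Big)\ge\Gamma N(k^{1-\varphi}-1)|W|^2,
$$
which is (10). $\square$

It remains to show that disjoint frequency bands must share one rank budget.

**Proposition 3.1.** Under the hypotheses of Theorem 3.1, $\liminf_n J_n(m_n)\ge J(r)$.

*Proof.* Choose a subsequence and feasible $U_n$ whose costs tend to the lower limit. The limit is finite because the zero controller is feasible. Since $\alpha\|U_n\|\le\|T_n(U_n)\|$, we may assume that $U_n$ converges weakly to some $U\in\overline{\mathcal U}$. Write $V_n=U_n-U$, $Z=Z(U)$, and $W=W(U)$. By (3), in $\mathcal L_2$ on each compact subset of $\mathbb R\setminus\mathcal Z$,
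$$
T_n(U_n)=Z+BV_n+\frac{g\mu_n}{1-\sigma\mu_n}(W+CV_n)+o(1). \tag{11}
$$

*Step 1: Localization.* Fix $\varepsilon>0$ and a finite union $\mathcal K$ of compact intervals in $\Omega$. For large $L>0$, pack $\mathcal K$ with consecutive bands $\mathcal I$ on each of which $\psi$ increases by $2\pi/L$. The band lengths and the uncovered measure tend to zero as $L\to\infty$. With $\zeta=e^{-jL\psi}$, the functions
$$
e_i^{\mathcal I}:=1_{\mathcal I}\,(L\psi')^{1/2}\zeta^i,\qquad i\in\mathbb Z,
$$
form an orthonormal basis of $\mathcal L_2(\mathcal I)$.

Let $Z_{\mathcal I}$ and $W_{\mathcal I}$ be the coefficients of $Z$ and $W$ along $e_0^{\mathcal I}$. As $L\to\infty$, the sums $\sum Z_{\mathcal I}e_0^{\mathcal I}$ and $\sum W_{\mathcal I}e_0^{\mathcal I}$ tend to $Z$ and $W$ in $\mathcal L_2(\mathcal K)$. This is clear for continuous functions and follows in general by density.

Let $\chi=\chi_1^2$, where $0\le\chi_1\le1$ is smooth and compactly supported in the interiors of the bands. Multiply (11) by $\chi$. On each band, freeze $B,C,g,\sigma$ at a point $\omega_{\mathcal I}\in\mathcal I$, and replace $\chi Z$ and $\chi W$ by $Z_{\mathcal I}e_0^{\mathcal I}$ and $W_{\mathcal I}e_0^{\mathcal I}$. For every sufficiently large $L$, and $\chi$ equal to one on enough of each band, these changes have norm at most $\varepsilon$ uniformly in $n$.

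By Weyl's theorem, distinct integer multiples of almost every real number are uniformly distributed modulo one [11, Chapter 1, Theorem 4.1]. We can thus fix such an $L$ and $\chi$, and pass to a further subsequence on which $n/L-N\to0$ for integers $N=N(n)$. Then $\mu_n-\zeta^N\to0$ uniformly on $\mathcal K$.

*Step 2: Causality.* For smooth $p$ compactly supported in $\Omega$, two integrations by parts show that the inverse Fourier transform of $p\zeta^i$ at time $t$ is $O((1+|i|+|t|)^{-2})$ whenever $it\le0$. Consequently, in both $\mathcal L_2$ and $\mathcal L_\infty$,
$$
\Pi_-(p\zeta^i)=O\big((1+i)^{-1}\big),\qquad \Pi_+(p\zeta^{-i})=O\big((1+i)^{-1}\big),\qquad i\ge0. \tag{12}
$$
Expand $\chi V_n=\sum\delta_i^{\mathcal I}e_i^{\mathcal I}$. Each coefficient tends to zero by weak convergence. Since $V_n$ is bounded in $\mathcal H_2$, (12) gives $\delta_{-i}^{\mathcal I}=O((1+i)^{-1})$ uniformly in $n$. Thus $\sum_{i\le0}|\delta_i^{\mathcal I}|^2\to0$.

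Up to an error $o(1)$, the frozen expression on each band now has the form $t\,e_0^{\mathcal I}$, with $t$ as in Lemma 3.1. Denote its Hankel matrix by $\mathsf H_{\mathcal I}$.

*Step 3: The rank budget.* Put $f_i^{\mathcal I}=\chi_1(L\psi')^{-1/4}e_i^{\mathcal I}$. These functions satisfy (12). They also satisfy Bessel's inequality up to a fixed constant. Different bands have disjoint supports, so $\bigoplus\mathsf H_{\mathcal I}$ has entries
$$
\langle V_nf_{-i'}^{\mathcal I'},f_i^{\mathcal I}\rangle,\qquad i\ge0,\quad 1\le i'\le N,
$$
with inner products taken entrywise.

The contribution of $U$ to this matrix has squared norm $\sum_{\mathcal I}\sum_{l\ge1}\min(l,N)|\langle\chi U,e_l^{\mathcal I}\rangle|^2=o(N)$. Omitting band labels, split the contribution of $U_n$ as
$$
\langle U_nf_{-i'},\Pi_-f_i\rangle+\langle U_n\Pi_+f_{-i'},\Pi_+f_i\rangle+\langle U_n\Pi_-f_{-i'},\Pi_+f_i\rangle.
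$$
Apply Bessel's inequality in $i'$ to the first term and in $i$ to the second. By (12), both matrices have squared norm at most a constant times $\|U_n\|^2\sum_{i\ge0}(1+i)^{-2}=O(1)$. The third matrix factors through the Hankel operator $\Pi_+U_n\Pi_-$, whose rank is $\deg U_n\le m_n+n_G$.

A best approximation of prescribed rank to a block diagonal operator can be chosen block diagonal. Hence there are $\mathsf H'_{\mathcal I}$ of ranks $m_{\mathcal I}$ with
$$
\sum_{\mathcal I}m_{\mathcal I}\le m_n+n_G,\qquad |\mathsf H_{\mathcal I}-\mathsf H'_{\mathcal I}|=o(\sqrt N).
$$

*Step 4: Conclusion.* Along a subsequence, each $\min(1,m_{\mathcal I}/N)$ converges to some $\varphi_{\mathcal I}$. Let $\varphi=\varphi_{\mathcal I}$ on $\mathcal I$ and $\varphi=0$ elsewhere. Then $\nu(\varphi)=\sum\varphi_{\mathcal I}/L\le r$, and Lemma 3.1 gives
$$
\liminf_n\|T_n(U_n)\|_{\mathcal L_2(\mathcal K)}\ge\Big(\sum_{\mathcal I}\big(|Z_{\mathcal I}|^2+P_{\varphi_{\mathcal I}}(\omega_{\mathcal I})|W_{\mathcal I}|^2\big)\Big)^{1/2}-\varepsilon.
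$$
By uniform continuity of the price, we may have chosen $L$ so large that the sum is within $\varepsilon$ of $\int_{\mathcal K}(|Z|^2+P_\varphi|W|^2)$, whatever the values $\varphi_{\mathcal I}$.

On a compact set $\mathcal K'\subset\mathbb R\setminus(\Omega\cup\mathcal Z)$, (11) converges weakly to $Z$, so the lower limit of the cost there is at least $\int_{\mathcal K'}|Z|^2$. Finally, $|Z|^2+P_0|W|^2$ is integrable. Choosing $\mathcal K$ and $\mathcal K'$ large enough at the outset, we obtain
$$
\liminf_nJ_n(m_n)\ge\mathcal J(U,\varphi)-O(\varepsilon)\ge J(r)-O(\varepsilon).
$$
Let $\varepsilon\to0$. $\square$

### 3.3 Frequency-Domain Synthesis: Proof of the Upper Bound

We use a standard averaging fact. Suppose that $f(\omega,\vartheta)$ is measurable in $\omega$, continuous and $2\pi$-periodic in $\vartheta$, and dominated by an integrable function of $\omega$. Then
$$
\int_\Omega f(\omega,n\psi(\omega))\to\int_\Omega\operatorname{av}_\vartheta f(\omega,\vartheta). \tag{13}
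$$
This follows from Fejér approximation in $\vartheta$ and the Riemann–Lebesgue lemma. It also holds with $\omega$ in place of $\psi(\omega)$.

A *band set* is a symmetric finite union $E$ of nondegenerate compact intervals in $\Omega$. Write $\nu(E)=\nu(1_E)$. We first model the echo on $E$ with essentially one state per mode.

**Lemma 3.2.** For a band set $E$ and $\varepsilon>0$, there are scalar inner functions $b_n\in\mathcal{RH}_\infty$ with $\deg b_n\le n(\nu(E)+\varepsilon)$ and the following property. For every continuous conjugate-symmetric column $f$ vanishing outside $E$, there are $\rho_n\in\mathcal{RH}_\infty$ with
$$
\deg\rho_n\le\varepsilon n,\qquad \|\rho_nb_n-f\mu_n\|_\infty\to0.
$$

*Proof.* Put $\tau=2\arctan\omega$, so that $(1-s)/(1+s)=e^{-j\tau}$. We may decrease $\varepsilon$ until $\varepsilon\tau'<\psi'$ on $E$. Choose an even, continuous, compactly supported $h\ge0$ with $h=\psi'-\varepsilon\tau'/2$ on $E$ and $\int h\le\nu(E)$.

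An inner function $b=e^{-j\beta}$ with zeros $\eta+jx_i$ has
$$
\beta'(\omega)=\sum_i\frac{2\eta}{\eta^2+(\omega-x_i)^2}.
$$
Take $\eta$ so small that the Poisson integral of $h$ at height $\eta$ is uniformly close to $h$. Then, for a large integer $L$, approximate the measure $h(x)\,dx/2\pi$ by symmetrically placed masses $1/L$ at points $x_i$. This makes $\beta'/L$ uniformly close to $h$ on $E$. We thus obtain a real $b$ with
$$
\deg b\le L(\nu(E)+\varepsilon),\qquad 0<\psi'-\beta'/L<\varepsilon\tau'\quad\text{on }E.
$$

Set $b_n=b^{\lfloor n/L\rfloor}$. With $l=n\bmod L$,
$$
f\mu_n/b_n=fe^{-jl\beta/L}e^{-jn(\psi-\beta/L)}.
$$
Suppose that $f$ is smooth, and expand this function in powers of $e^{-j\tau}$. On $E$, the derivative of $\psi-\beta/L$ with respect to $\tau$ lies in a compact subset of $(0,\varepsilon)$. Two integrations by parts therefore bound the $i$th coefficient by $O((n+|i|)^{-2})$ for $i\notin[0,\varepsilon n]$.

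Let $\rho_n$ be the sum of the remaining terms. It is a real column polynomial in $(1-s)/(1+s)$ of degree at most $\varepsilon n$, and the uniform error is $O(1/n)$. Uniform approximation and a diagonal choice extend the result to continuous $f$. $\square$

**Lemma 3.3.** For $U\in\mathcal U$, a band set $E$, and $\varepsilon>0$, there are controllers (1) of order at most $n(\nu(E)+3\varepsilon)+c_U$ whose costs have upper limit at most $\mathcal J(U,1_E)+\varepsilon$.

*Proof.* Take even continuous cutoffs $0\le\chi,\tilde\chi\le1$ vanishing outside $E$, with $\tilde\chi=1$ on the support of $\chi$. Put $\sigma_\chi=\sigma+\chi CF$. This is a convex combination of $\sigma$ and $\sigma+CF$, so its modulus is bounded away from one on $E$, uniformly in $\chi$.

Apply Lemma 3.2 to $\chi F$ and $\tilde\chi\sigma_\chi$, obtaining $\rho_n$ and $\tilde\rho_n$. Define
$$
\Lambda_n:=\rho_n\,\frac{b_n}{1-\tilde\rho_nb_n}.
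$$
It is stable for large $n$ by the small-gain theorem. Its feedback realization uses $b_n$ once, so $\deg\Lambda_n\le n(\nu(E)+3\varepsilon)$. Also,
$$
\Lambda_n-\frac{\chi F\mu_n}{1-\sigma_\chi\mu_n}\to0
$$
uniformly. Proposition 2.1 realizes $U_n=U+\Lambda_nW(U)$ with the claimed order. By (2), (3), and dominated convergence,
$$
T_n(U_n)=Z(U)+\frac{(g+\chi BF)\mu_n}{1-\sigma_\chi\mu_n}W(U)+o(1)\quad\text{in }\mathcal L_2.
$$
By (13), the cost tends to
$$
\int|Z(U)|^2+\int_\Omega\frac{|g+\chi BF|^2}{1-|\sigma_\chi|^2}|W(U)|^2.
$$
The weight is $P_0$ where $\chi=0$ and, by (6), $P_1$ where $\chi=1$. It is bounded uniformly in $\chi$. Taking $\chi=1$ on enough of $E$ proves the claim. $\square$

Next we attain the fractional price by interleaving bands.

**Lemma 3.4.** Let $U\in\mathcal U$, let $\varphi$ be even with compact support in $\Omega$, and let $\varepsilon>0$. There are $U'\in\mathcal U$ and a band set $E$ with
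$$
\nu(E)\le\nu(\varphi)+\varepsilon,\qquad \mathcal J(U',1_E)\le\mathcal J(U,\varphi)+\varepsilon.
$$

*Proof.* For $\vartheta\in(-\pi,\pi]$, put $p(\omega,\vartheta)=P_1$ if $|\vartheta|<\pi\varphi(\omega)$, and $p=P_0$ otherwise. At each $\omega\in\Omega$, minimize
$$
\operatorname{av}_\vartheta\left(|Bh|^2+p\,|1+Ch|^2\right) \tag{14}
$$
over columns $h(\omega,\vartheta)=\sum_{i=1}^qh_i(\omega)e^{-ji\vartheta}$. The minimizer is unique, and its coefficients are measurable and conjugate symmetric. They vanish where $\varphi=0$, and they are bounded because $\alpha^2\operatorname{av}_\vartheta|h|^2\le P_0$. Extend them by zero outside $\Omega$.

As $q\to\infty$, the minimum decreases to a limit that is at most $P_\varphi$. If $C=0$, this follows by taking $h=0$. Otherwise take
$$
h=\frac{M^{-2}C^*}{|CM^{-1}|^2}(f-1),
$$
where $f$ is a scalar polynomial in $e^{-j\vartheta}$ with constant term one. Then (14) equals
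$$
P_1+\frac{\operatorname{av}_\vartheta(\varkappa|f|^2)-1}{|CM^{-1}|^2},
$$
where $\varkappa=1$ for $|\vartheta|<\pi\varphi$ and $\varkappa=k$ elsewhere. Szegő's theorem [12] states that the infimum of $\operatorname{av}_\vartheta(\varkappa|f|^2)$ over such $f$ is $\exp\operatorname{av}_\vartheta\log\varkappa=k^{1-\varphi}$. This gives $P_\varphi$.

By dominated convergence, fix $q$ so that the minimum of (14), integrated against $|W(U)|^2$, is at most $\int P_\varphi|W(U)|^2+\varepsilon/2$. For integers $\ell$, set
$$
U_\ell=U+\Pi_+[h(\omega,\ell\omega)]\,W(U),\qquad E_\ell=\{\omega\in\Omega:\operatorname{dist}(\ell\omega,2\pi\mathbb Z)<\pi\varphi(\omega)\}.
$$
Proposition 2.1 and density of rational functions give $U_\ell\in\overline{\mathcal U}$. Each term of $h(\omega,\ell\omega)$ is a fixed $\mathcal L_2$ function delayed by at least $\ell$, so its anticausal part tends to zero. Thus, in $\mathcal L_2$,
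$$
Z(U_\ell)=Z(U)+BhW(U)+o(1),\qquad W(U_\ell)=(1+Ch)W(U)+o(1).
$$
Apply (13), bounding the indicator in $\vartheta$ above and below by continuous functions. The cross term with $Z(U)$ vanishes because $\operatorname{av}_\vartheta h=0$. We obtain
$$
\nu(E_\ell)\to\nu(\varphi),\qquad \lim_\ell\mathcal J(U_\ell,1_{E_\ell})\le\mathcal J(U,\varphi)+\varepsilon/2.
$$
Fix a large $\ell$. Approximate $U_\ell$ by an element of $\mathcal U$, and approximate $E_\ell$ in measure by a band set. $\square$

*Proof of Theorem 3.1.* Proposition 3.1 is the lower bound. If $r=0$, every fixed $U\in\mathcal U$ is eventually feasible, and its cost tends to $\mathcal J(U,0)$ by (3) and (13).

If $r>0$, take a nearly optimal pair $(U,\varphi)$. Convexity of the price lets us make $\varphi$ even. After truncating and slightly scaling $\varphi$, we may assume that it has compact support and that $\nu(\varphi)<r$. For small $\varepsilon$, Lemmas 3.4 and 3.3 then give controllers whose order is eventually at most $m_n$ and whose limiting cost is at most $\mathcal J(U,\varphi)+2\varepsilon$. $\square$

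## 4 Motivating Example Revisited

For $0<|\omega|<2$, let $c=\sqrt{1-\omega^2/4}$, the group velocity of the chain.

**Theorem 4.1.** The network (4), (5) satisfies Assumptions 2.1 and 2.2 with $\Omega=\{0<|\omega|<2\}$, $\psi'=2/c$, and $\bar r=2$. For $0\le r\le2$,
$$
J(r)=\alpha^2a+\alpha^2\min_{\nu(\varphi)\le r}\int_\Omega(1-\varphi)\log k,\qquad k=1+\frac{a^2\omega^2c}{D\{1+D_1\omega^2(D_1+2c)\}}. \tag{15}
$$
The minimum is attained by modeling the frequencies with the largest values of $c\log k$. In particular, $J(r)>J(2)=\alpha^2a$ for $r<2$. For fixed $\alpha$, as $D\to0$,
$$
J(r)=\frac{2\alpha^2}{\pi}\left(1-\sin\frac{\pi r}4\right)\log\frac1D+O(1),\qquad J(2)\to\alpha. \tag{16}
$$

*Proof.* Let $G_0=1/(s^2+Ds+1)$, and let $Y_n$ be the uncontrolled map from $d$ to $\dot\theta_0$. Define $\xi$ by $\xi+\xi^{-1}=s^2+2$, with $|\xi|<1$ in the right half-plane. Solving (5) with $\mu=\xi^{2n}$ gives
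$$
\overline G_n=\frac{\xi(1-\mu)}{1-\xi^2\mu}-1,\qquad Y_n=Y(\mu):=Y_\infty\frac{1-\xi^2\mu}{1-\sigma\mu},
$$
where
$$
Y_\infty=\frac{s}{Ds+\xi^{-1}},\qquad \sigma=\xi^2\,\frac{Ds+\xi}{Ds+\xi^{-1}}.
$$
On $\Omega$ we have $\xi=e^{-j\kappa}$ with $\kappa=2\arcsin(\omega/2)$. Thus $\psi=2\kappa$, and $|\sigma|<1$ because $\omega\sin\kappa>0$. For $|\omega|>2$, $\mu\to0$ locally uniformly.

The nonzero entry of $H_n$ is $Y_n/G_0-s=Y_n\overline G_n$, so (3) holds with $\mathcal Z=\{0,\pm2\}$. Since $\overline G_n$ is real on the imaginary axis, $\operatorname{Re}Y_n=D|Y_n|^2$ and $|Y_n|\le1/D$. The two expressions for $H_n$ bound it uniformly on $|\omega|\le3$ and $|\omega|\ge3$, respectively. This verifies the assumptions.

Here $\mathcal U$ contains every stable strictly proper real rational function, and
$$
\mathcal J(U,\varphi)=\int\left(S_\varphi|1+U|^2+\alpha^2|U|^2\right),\qquad S_\varphi:=|Y_\infty|^2+P_\varphi|G_0|^2.
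$$
For a bounded, integrable, even spectrum $S_\varphi\ge0$, the Yovits–Jackson formula for causal filtering [13] gives the infimum over $U\in\mathcal H_2$ as $\alpha^2\int\log(1+S_\varphi/\alpha^2)$. On $\Omega$, (7) gives $\alpha^2+S_\varphi=M^2k^{1-\varphi}$. By Corollary 3.1 and Section 2.3, the infimum for $\varphi=1$ is $\alpha^2a$. This proves the first formula in (15). The optimal allocation ranks frequencies by $(\log k)/\psi'$.

To compute $k$, note that $\operatorname{Re}Y=D|Y|^2$ for all $|\mu|=1$. Apply (6) with $u=1$ and $x=C\mu/(1-\sigma\mu)$, for which $|\sigma x+Cu|=|x|$. We obtain
$$
M^2\left|\frac{1-(\sigma+CF)\mu}{1-\sigma\mu}\right|^2=\alpha^2+|Y|^2=\alpha^2|1+aY|^2.
$$
The function $1+aY$ has positive real part in the unit disk. Averaging logarithms over $\mu$ therefore gives $M^2=\alpha^2|1+aY_\infty|^2$. Averaging $|Y|^2$ gives $S_0=\operatorname{Re}Y_\infty/D$, and hence $kM^2=\alpha^2+\operatorname{Re}Y_\infty/D$. Substituting $1/Y_\infty=D+c-j\cos\kappa/\omega$ yields the stated $k$.

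For $0<D\le1$, the quantity $Dk$ lies between a positive constant times $\omega^2c$ and another constant. Hence $\log k-\log(1/D)$ is bounded in $\mathcal L_1(\Omega)$. Since $\psi'$ increases with $|\omega|$, the largest value of $\int\varphi$ subject to $\nu(\varphi)\le r$ is attained by the indicator of $|\omega|\le2\sin(\pi r/4)$. This proves (16). $\square$

Two consequences follow for this network.

- Asymptotically, a retrofit controller needs $2n$ states, as many as the chain has, to match the static damper. With any smaller fixed fraction, the ratio of the limiting costs diverges as $D\to0$.
- Pricing the outgoing signal matters even when no mode is modeled. A design that treats the echo-free response as exact minimizes only $\int|Z|^2$, and spectral factorization gives $|1+U|^2=\alpha^2/(\alpha^2+|Y_\infty|^2)$. Since $S_0=\operatorname{Re}Y_\infty/D$, its limiting cost is of order $1/D$, like the uncontrolled cost $1/(2D)$. Adding the term $P_0|W|^2$ to the design objective lowers this to order $\log(1/D)$ and requires no knowledge of $n$.

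## 5 Concluding Remarks

Under Assumptions 2.1 and 2.2, we determined the limiting optimal $\mathcal H_2$ cost of output-rectifying retrofit control for every ratio of controller order to environment size. For local disturbances and a known environment, the retrofit guarantee costs no performance if the order is unrestricted. Theorem 3.1 gives its exact asymptotic cost when the order is limited. All the constructed controllers have the form (1), so they preserve stability in every admissible environment, including those that differ from the design model.

The result gives no convergence rate. It also does not cover several outgoing interconnection signals, disordered environments, or the $\mathcal H_\infty$ criterion used in [1]. With several signals, the prices $P_0$ and $P_1$ become noncommuting matrices, and finding the analog of (7) is a natural next problem.
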